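# Zero-temperature dynamics of an open quantum Hopfield network: random scattering in the thermodynamic limit, and applications to pattern retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the open quantum Hopfield network with one stored pattern, an odd number of spins and a transverse field. At zero temperature its collective operator-valued rates are step functions of the overlap. We show that the mean-field equations, which are exact for regular rates, then fail, and we identify the dynamics that replaces them. For clustering initial states with Bloch vector outside an explicit null set, the distribution of the average operators converges, at all but countably many times, to that of a Markov process. This process follows the mean-field flow until the overlap vanishes. There the Bloch vector is rotated by a random angle, whose law is determined by a dissipative scattering problem on a lattice. As an application we prove that, in the thermodynamic limit, the overlap concentrates exponentially fast on the two retrieval values, for every field strength and all initial states. The limit cycle predicted at strong field is thus absent, and in this regime the zero-temperature and thermodynamic limits do not commute.

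## 1. Introduction

Open quantum systems with all-to-all couplings are among the few dissipative many-body models whose dynamics can be controlled at large size. Averages of single-particle operators commute in the thermodynamic limit. If they are sharp initially, they typically remain sharp and obey a nonlinear differential equation. This has been proved for several classes of Lindblad generators [1–3], recently with quantitative bounds in relative entropy [4, 5]. Ref. [6] established it for local transitions with *collective operator-valued rates*, and Ref. [7], our starting point, studies the fluctuations around the resulting trajectory.

The main example in Refs. [6, 7] is the open quantum Hopfield network [8], for which mean-field theory predicts a limit cycle at low temperature and strong transverse field. The general results of both works assume that the rates are given by entire functions, and Ref. [6] also treats the Hopfield rates at finite temperature. Hopfield's original update rule [9], however, is a threshold: each neuron aligns with the sign of its local field. The mean-field equations have an obvious limit in this case, a piecewise linear system of Filippov type [10]. One could therefore expect regularity of the rates to be a technical convenience. We ask whether this is so: *what is the thermodynamic limit of the network at zero temperature?* To our knowledge this has not been examined.

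For one stored pattern we find that the limit is random. The mechanism is that the environment measures the sign of the overlap at a rate of order $N$. Two neighbouring values of the overlap lie on opposite sides of the threshold for a time of order $1/N$. A finite fraction of the coherence between them is thus lost at each passage, and the conjugate angle receives a finite random kick. We construct the law of this kick (Theorem 1) and prove convergence to the corresponding process for almost every initial Bloch vector (Theorem 2). We then show that the kicks destroy the limit cycle (Theorem 3).

The proofs draw on ideas from other fields. The two-scale description of an interface comes from semiclassical analysis [11, 12], and the treatment of generating functions is the kernel method for walks in the quarter plane [13]. Scattering for Lindblad equations was studied in Refs. [14, 15] with dissipation as a perturbation of a unitary motion. Here the dissipation acts on the whole line, and no result of these works is needed.

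Section 2 defines the model. Section 3 solves the scattering problem at the threshold, and Section 4 derives the macroscopic dynamics. Section 5 contains the application to retrieval. The Lemmas are proved in the Appendices.

## 2. Model and dynamical generator

### 2.1. Average operators and threshold rates

We take $N$ spins $1/2$, with $N$ odd throughout, and the average operators $m^N_a=\frac1N\sum_k\hat\sigma_a^{(k)}$, $a=x,y,z$. After conjugating some of the spins by $\hat\sigma_x$, the stored pattern is $(1,\dots,1)$ and the overlap is $m_z^N$. Observables evolve with

$$\mathcal L_N[O]=i[H,O]+\sum_{k,\pm}\Big(J_\pm^{k\dagger}OJ_\pm^k-\tfrac12\{J_\pm^{k\dagger}J_\pm^k,O\}\Big),$$

$$H=\Omega\sum_k\hat\sigma_x^{(k)},\qquad J_\pm^k=\hat\sigma_\pm^{(k)}\,\Gamma_\pm(m_z^N),\qquad \Gamma_\pm^2(z)=\frac{1\pm\tanh\beta z}{2},$$

where $\Omega>0$. These are the rates of Ref. [8], with the self-coupling kept in the local field as in Ref. [7].

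Unless stated otherwise $\beta=\infty$. Then $\Gamma_+$ and $\Gamma_-$ are the projectors $P=P_+$ on $m_z^N>0$ and $Q=P_-$ on $m_z^N<0$. Theorems 2 and 3 also hold for $\beta=\beta_N\ge 2N\ln N$, because the generator then changes in norm by $O(Ne^{-\beta/N})=O(1/N)$.

We write $\langle\cdot\rangle_t$ for expectations at time $t$. For a polynomial $\pi(x,y,z)$, the operator $\pi_N$ is obtained by substituting the average operators in any fixed order.

### 2.2. Heisenberg equations and mean-field dynamics

In the half-space $\pm z>0$, the mean-field equations for $m=(x,y,z)$ read

$$\dot m=b^\pm(m)=\big(-x/2,\ -2\Omega z-y/2,\ 2\Omega y-z\pm1\big). \tag{1}$$

Their fixed points are the retrieval states $\pm(0,y_*,z_*)$, with $z_*=1/(1+8\Omega^2)$ and $y_*=-4\Omega z_*$. A mean-field orbit that reaches the plane $z=0$ transversally passes through it continuously.

A direct computation already shows that a term is missing from Eq. (1). With $B=Pm_y^NQ+Qm_y^NP$, one finds

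$$\mathcal L_N[m_y^N]=-2\Omega m_z^N-\tfrac12m_y^N-\tfrac{N-2}{2}B,\qquad \mathcal L_N[P-Q]=2\Omega NB .$$

Therefore, for every $N$,

$$\mathcal L_N\Big[m_y^N+\frac{1-2/N}{4\Omega}(P-Q)\Big]=-2\Omega m_z^N-\tfrac12 m_y^N. \tag{2}$$

When the sign of the overlap changes abruptly, $\langle m_y^N\rangle_t$ must jump as well.

## 3. Dynamics at the threshold

### 3.1. Lattice generator and fluxes

Let $\hat n=\frac N2m_z^N-\frac12$, which has integer spectrum, and $w=m_x^N+im_y^N$. In a sector of total spin $J$, and for $\hat n$ of order one, $w$ is close to $rT$, where $r=2J/N$ and $T|n\rangle=|n+1\rangle$. We will see in Lemma 5 that $\mathcal L_N$ is then close to $\frac N2\mathcal K_g$, with $g=\Omega r$ and

$$\mathcal K_g[A]=ig[T+T^\dagger,A]+PT^\dagger ATP+QTAT^\dagger Q-A .$$

This is a Lindblad generator on $\ell^2(\mathbb Z)$, where $P$ projects on $n\ge0$ and $Q$ on $n<0$. We denote its dual by $\mathcal K_g^*$. In this section, constants are uniform for $g$ in compact subsets of $(0,\infty)$.

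The momentum $\phi$, defined by $T=e^{i\phi}$, is the azimuthal angle of the Bloch vector. A *channel* is a pair $\kappa=(\varsigma,\phi)$, where $\varsigma=\pm$ labels the side of the threshold. We set

$$U(\kappa)=1+2\varsigma g\sin\phi,\qquad Y(\kappa)=2g\sin\phi+\varsigma/2=\varsigma\,(U-\tfrac12).$$

By Eq. (1), $U$ is the speed away from the plane. Channels with $U<0$ are called *incoming*. Those with $U>0$ are *outgoing*, and they form one connected arc on each side.

A matrix is called finite if it has finitely many nonzero entries. For a pair $a=(a_+,a_-)$ of trigonometric polynomials, let $\hat a=Pa_+(T)P+Qa_-(T)Q$. Then $\mathcal K_g[\hat a]$ is finite.

**Definition 1.** A *stationary matrix* is a positive semidefinite matrix $R=(R_{nn'})_{n,n'\in\mathbb Z}$, with polynomially bounded entries, such that $\operatorname{tr}(R\,\mathcal K_g[A])=0$ for all finite $A$. Its *flux* is the distribution on channels given by $j(a)=\operatorname{tr}(R\,\mathcal K_g[\hat a])$. We write $d_n=R_{nn}$ and $\Lambda=d_0+d_{-1}$.

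**Lemma 1.** *Let $R$ be stationary.*

*i) One has $j(1)=j(Y)=0$ and $j(Y^2)=j(U^2-U)=2g^2\Lambda$. Moreover $|j(1_{\varsigma=+})|\le g\Lambda$.*

*ii) One has $d_n\le C(1+n^2)\Lambda$. Also, every density matrix $\rho$ satisfies $\int_0^\infty\langle n|e^{t\mathcal K_g^*}[\rho]|n\rangle\,dt\le C(1+n^2)$.*

*iii) The distribution $Uj$ is a positive measure.*

In particular, $j=0$ implies $R=0$.

**Lemma 2.** *Let $R$ be stationary.*

*i) On each outgoing arc, $j$ has a real-analytic density.*

*ii) If $j$ is a finite measure, the entries $R_{n,0}$ and $R_{n,-1}$ are bounded in $n$. If in addition $g>1/2$, then $j$ has no atom where $U=0$.*

To construct stationary matrices we send in long wave packets. For $1/2<q<1$, let $\theta_n=q^{|n+1/2|-1/2}$ and

$$\psi_{q,\kappa}=\sqrt{1-q^2}\;P_\varsigma\sum_n\theta_ne^{-in\phi}|n\rangle,\qquad \mathcal G_q(\kappa)=\int_0^\infty e^{t\mathcal K^*_{g/q}}\big[|\psi_{q,\kappa}\rangle\langle\psi_{q,\kappa}|\big]\,dt .$$

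Integrals and limits of matrices are taken entrywise. By Lemma 1(ii), each entry of $\mathcal G_q(\kappa)$ is bounded uniformly in $q$ and $\kappa$.

**Lemma 3.** *If $R$ is stationary and its flux is a finite measure, then $R=-\lim_{q\to1}\int\mathcal G_q(\kappa)\,j(d\kappa)$.*

**Lemma 4.** *Every limit point of $\mathcal G_q(\kappa)$ as $q\to1$ is stationary. Its flux is $p-\delta_\kappa$, where $p$ is a probability measure on $\{U\ge0\}$.*

### 3.2. The scattering law

Incoming channels exist only for $g>1/2$.

**Theorem 1.** *Let $g>1/2$. For every incoming $\kappa$, the limit $R_\kappa=\lim_{q\to1}\mathcal G_q(\kappa)$ exists. Its flux is $\Pi_g(\kappa,\cdot)-\delta_\kappa$, where $\Pi_g(\kappa,\cdot)$ is a probability measure on the outgoing channels. Moreover:*

*i) Every stationary matrix whose flux is a finite measure satisfies*

$$R=\int_{U<0}R_\kappa\,|j|(d\kappa),\qquad j=\int_{U<0}\big(\Pi_g(\kappa,\cdot)-\delta_\kappa\big)\,|j|(d\kappa).$$

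*ii) The measure $\Pi_g(\kappa,\cdot)$ has a real-analytic density on each outgoing arc. The probability of changing side is at least $|U(\kappa)|/(2g)$.*

*iii) If $\kappa'$ has law $\Pi_g(\kappa,\cdot)$, then $\mathbb E\,Y(\kappa')=Y(\kappa)$ and $\operatorname{Var}Y(\kappa')\ge|U(\kappa)|$.*

Mean-field theory would instead give $\kappa'=(-\varsigma,\phi)$ with certainty. The conservation of $Y$ on average is the counterpart of Eq. (2).

*Proof.* First let $\kappa$ be outgoing. By Lemma 4, a limit point of $\mathcal G_q(\kappa)$ has flux $p-\delta_\kappa$, and Lemma 1(iii) forces $p=\delta_\kappa$. The limit point therefore vanishes, so $\mathcal G_q(\kappa)\to0$. By Lemma 3, Lemma 2(ii) and dominated convergence, every stationary $R$ with finite flux thus obeys

$$R=\lim_{q\to1}\int_{U<0}\mathcal G_q(\kappa)\,|j|(d\kappa). \tag{3}$$

Now let $\kappa$ be incoming, and apply Eq. (3) to any limit point of $\mathcal G_q(\kappa)$. The incoming part of its flux is $-\delta_\kappa$, so the full limit $R_\kappa$ exists. It is measurable in $(g,\kappa)$, being a pointwise limit of measurable functions. We define $\Pi_g(\kappa,\cdot)$ as the measure $p$ of Lemma 4. By Lemma 2 it is carried by the outgoing arcs and has an analytic density there. Dominated convergence in Eq. (3) gives (i).

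Lemma 1(i), applied to $R_\kappa$, gives the mean of $Y(\kappa')$. It also gives $\operatorname{Var}Y(\kappa')=2g^2\Lambda\ge2g\,p_{\rm tr}$, where $p_{\rm tr}$ is the probability of changing side.

By symmetry we may take $\varsigma=+$. Then $Y(\kappa')\ge-\frac12$ on the outgoing arc of the same side, and $Y(\kappa')\ge-\frac12-2g$ on the other side. Since the mean is $U(\kappa)-\frac12$, we obtain $2g\,p_{\rm tr}\ge|U(\kappa)|$. This proves both inequalities. ∎

## 4. Dynamics at macroscopic scale

### 4.1. A transport equation with sources at the threshold

We act with the generator on test operators $A_N=f(\hat n)\pi_N$. Here $\pi_N$ is a monomial in $w,w^\dagger,m_z^N$, and $|f|\le1$, with $f(n)=f_\pm$ for $\pm n>L$. Such an operator has two symbols. The macroscopic one is the pair of polynomials $a^\pm=f_\pm\pi$. The lattice one, $A(r)$, is obtained by replacing $(w,w^\dagger,m_z^N)$ with $(rT,rT^\dagger,0)$ in $\pi_N$.

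For a state $\rho$, let $\rho^J$ be its block of total spin $J$, traced over the multiplicity. We write it in the standard basis labelled by $n$ and extend it by zero to $\mathbb Z$. Let $r_J=2J/N$.

**Lemma 5.** *For every state $\rho$,*

$$\operatorname{tr}(\rho\,\mathcal L_N[A_N])=\frac N2\sum_J\operatorname{tr}\big(\rho^J\mathcal K_{\Omega r_J}[A(r_J)]\big)+\sum_\pm\operatorname{tr}\big(P_\pm\rho P_\pm\,(b^\pm\!\cdot\nabla a^\pm)_N\big)+\epsilon_N,$$

*where $|\epsilon_N|\le C/N+C(1+L)\operatorname{tr}(\rho\,1_{|\hat n|\le L+C})$, and $C$ depends only on $\Omega$ and the monomial.*

**Proposition 1.** *Fix $\tau<\infty$ and any sequence of initial states. Along a subsequence there exist:*

- *positive measures $\mu_t^\pm$ on the half-balls $\{|m|\le1,\ \pm z\ge0\}$, with $\mu_t=\mu_t^++\mu_t^-$ of mass one;*
- *a finite measure $\ell(dt,dr)$ on $\{0<t<\tau,\ 1/(2\Omega)\le r\le1\}$;*
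- *nonzero stationary matrices $R^{t,r}$ for $g=\Omega r$, with fluxes $j^{t,r}$ and bounded $\Lambda$.*

*They satisfy, in the sense of distributions,*

$$\partial_t\mu^\pm+\operatorname{div}(b^\pm\mu^\pm)=\mathfrak j^\pm,\qquad \mathfrak j^\pm(a)=\int j^{t,r}\big(1_{\varsigma=\pm}\,a(t,r\cos\phi,r\sin\phi,0)\big)\,\ell(dt,dr). \tag{4}$$

*At every $t\in(0,\tau)$ with $\ell(\{t\}\times[0,1])=0$, the measures $\mu_t^\pm$ are weakly continuous, and $\langle\pi_N\rangle_t\to\mu_t(\pi)$ for all polynomials $\pi$.*

**Lemma 6.** *The sources $\mathfrak j^\pm$ are finite measures, and so is $j^{t,r}$ for $\ell$-almost every $(t,r)$.*

The proofs are in Appendix B. We also record a consequence of Lemma 5. If every nonconstant monomial of $\pi$ contains $z$, then the lattice symbol is a multiple of the identity. In that case $\langle\pi_N\rangle_t$ is Lipschitz in $t$, uniformly in $N$.

### 4.2. The limiting process

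We define a process $m(t)$ as follows. On side $\varsigma$ it moves along $b^\varsigma$. When it reaches the plane transversally at $(r\cos\phi,r\sin\phi,0)$, it draws $(\varsigma',\phi')$ from $\Pi_{\Omega r}((\varsigma,\phi),\cdot)$. It then continues from $(r\cos\phi',r\sin\phi',0)$ on side $\varsigma'$.

To see that this is well defined, note that along $b^+$ the overlap is a damped oscillator,

$$\ddot z+\tfrac32\dot z=\tfrac12(1-z/z_*), \tag{5}$$

and symmetrically along $b^-$. This has two consequences.

**(a)** At a maximum of $z$ one has $z\ge z_*$. A flight from the plane back to the plane therefore lasts at least some time $t_0>0$.

**(b)** Only one orbit of Eq. (5) passes through $z=\dot z=0$, and it is not closed. Hence at most one departure speed $U_0$ leads to a tangential return, and $U_0>0$. By Theorem 1(ii), this speed is drawn with probability zero.

**Theorem 2.** *Assume that the initial states are clustering at $m_0$, that is, $\sum_a\langle(m_a^N-m_{0,a})^2\rangle_0\to0$. Assume also that $m_{0,z}\ne0$, and that the mean-field orbit of $m_0$ either never meets the plane or first meets it transversally. Let $m(t)$ be the process started at $m_0$. Then, for every polynomial $\pi$,*

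$$\lim_{N\to\infty}\langle\pi_N\rangle_t=\mathbb E\,\pi(m(t))$$

*at every time $t$ at which a jump has probability zero.*

The excluded points $m_0$ form a null set, and the excluded times are countable.

*Proof.* It suffices to identify every subsequential limit given by Proposition 1. The Lipschitz property, applied to $(z-m_{0,z})^2$ and $z^2|m-m_0|^2$, shows that $\mu_t\to\delta_{m_0}$ as $t\downarrow0$ along continuity times.

We solve Eq. (4) on the side $+$ along the flow $\Phi_t$ of $b^+$, regarded as a flow on all of $\mathbb R^3$. In the variable $\xi=\Phi_{-t}(m)$ the transport term disappears. By Lemma 6 we may disintegrate the initial measure and the source with respect to $\xi$. Almost every orbit then carries a weight which is a step function of time, changing only at the finitely many visits of the orbit to the plane. Since $\mu_t^+$ is positive and supported in $z\ge0$, the weight is nonnegative and vanishes while the orbit is in $z<0$.

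At an incoming point, therefore, the source removes exactly the weight that arrives. At a tangential point it can remove at most the weight that arrives. The same holds on the side $-$.

No weight arrives tangentially. Indeed, the initial weight does not, by assumption. Any other such weight must have left the plane with speed $U_0$, and the source gives no mass to $\{U=U_0\}$ by Lemma 2(i). Hence $j^{t,r}\ge0$ on $\{U=0\}$ almost everywhere.

For $g=1/2$ there are no incoming channels, so we would have $j^{t,r}\ge0$ and $j^{t,r}(1)=0$, and thus $R^{t,r}=0$. It follows that $\ell$ is carried by $g>1/2$. Theorem 1(i) now shows that the measure of departures is obtained from the measure of arrivals by applying $\Pi_{\Omega r}$, at fixed $t$ and $r$.

By (a), the arrivals before time $t+t_0$ are determined by $m_0$ and by the departures before time $t$. Induction in steps of $t_0$ therefore determines the sources, and hence $\mu_t$, uniquely. The law of $m(t)$ obeys the same recursion, so the two coincide.

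Finally, by the first formula in Theorem 1(i), $\ell$ charges a time only if the measure of arrivals does. Proposition 1 thus gives convergence at all the stated times. ∎

If the orbit of $m_0$ first meets the plane, transversally, at time $t_1$, then $m(t)$ is not deterministic for $t_1<t<t_1+t_0$. The state is then no longer clustering, so Theorem 1 of Ref. [6] does not extend to threshold rates. At these times the fluctuation operators considered in Ref. [7] have total variance of order $N$.

## 5. Application to pattern retrieval

### 5.1. The mean-field limit cycle

We first recall why mean-field theory predicts persistent oscillations [8]. At finite $\beta$, the term $\pm1$ in Eq. (1) is replaced by $\tanh\beta z$. Writing $(y,z)=\varrho(\cos\vartheta,\sin\vartheta)$, one has for $1/4\le\varrho\le1$

$$\dot\vartheta=2\Omega+O(1),\qquad\dot\varrho=-\varrho\big(\tfrac12\cos^2\vartheta+\sin^2\vartheta\big)+\sin\vartheta\,\tanh(\beta\varrho\sin\vartheta).$$

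Over one turn, $\varrho$ changes by $\frac\pi\Omega\big[\frac2\pi-\frac34\varrho+o(1)\big]$ as $\Omega,\beta\to\infty$. For all large $\Omega$ and $\beta$, including $\beta=\infty$, the return map therefore sends $[1/2,1]$ into itself. There is a periodic orbit of amplitude close to $8/(3\pi)$, and the orbit starting from the stored pattern never approaches the retrieval states.

### 5.2. Retrieval at zero temperature

**Theorem 3.** *For every $\Omega>0$ there are $C,c>0$ such that, for all $t\ge0$,*

$$\limsup_{N\to\infty}\ \sup_{\rho}\ \big\langle\big((m_z^N)^2-z_*^2\big)^2\big\rangle_t\le Ce^{-ct},$$

*where the supremum is over all initial states. In particular, in stationary states of $\mathcal L_N$ the overlap concentrates on $\pm z_*$ as $N\to\infty$.*

*Proof.* On side $\varsigma$, let $D=(y-\varsigma y_*)^2+(z-\varsigma z_*)^2$. Eq. (1) gives $b^\varsigma\cdot\nabla D\le-D$. On the plane,

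$$D=z_*^2+\frac{(U-z_*)^2}{4\Omega^2}.$$

Let $D_0$ be the value of this expression at $U=0$. Choose a smooth nondecreasing function $\Psi$ with $\Psi(0)=0$, $\Psi<1$ on $[0,D_0)$ and $\Psi=1$ on $[D_0,\infty)$. On the plane, $1-\Psi(D)=\eta(U)$, where $\eta$ is smooth, positive on $(0,2z_*)$ and zero elsewhere.

We claim that there is $c_1>0$ such that every stationary matrix with $1/2\le g\le\Omega$ satisfies

$$j(\eta(U))\ge c_1\Lambda. \tag{6}$$

The left side is nonnegative by Lemma 1(iii). If Eq. (6) failed, there would be a sequence of stationary matrices with $\Lambda=1$ and $j(\eta(U))\to0$. By Lemma 1(ii), a subsequence converges entrywise, together with its parameters $g$, and the fluxes converge as distributions of bounded order. The limit is stationary, with $\Lambda=1$ and $j(\eta(U))=0$.

Its flux vanishes on an open part of each outgoing arc, and hence on both arcs by Lemma 2(i). The positive measure $Uj$ is then carried by $\{U\le0\}$. Lemma 1(i) gives $2g^2=(Uj)(U-1)\le0$, a contradiction. This proves Eq. (6).

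By Lemma 1(ii) we also have $|j(D)|\le C_1\Lambda$. Set $\mathcal V=D+(C_1/c_1)\Psi(D)$. Since $j(1)=0$, Eq. (6) yields $j(\mathcal V)\le0$. Moreover $b^\varsigma\cdot\nabla\mathcal V\le-D\le-c\mathcal V$ for some $c>0$.

For any limit in Proposition 1, Eq. (4) thus gives $\sum_\pm\mu_t^\pm(\mathcal V)\le Ce^{-ct}$ for almost every $t$, with constants depending only on $\Omega$. We have $(z^2-z_*^2)^2\le4\mathcal V$, and the expectation of this polynomial is uniformly Lipschitz in time. The resulting bound therefore holds at every $t$. Applying it to initial states that attain the supremum concludes the proof. ∎

At strong field the two orders of limits thus differ. If $N\to\infty$ is taken first, the network started from the pattern oscillates forever, at every sufficiently low temperature. If $\beta\to\infty$ is taken first, the oscillations die out in a time that does not grow with $N$.

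## 6. Conclusions

Some regularity of the rates is necessary for the mean-field description of open quantum systems with collective operator-valued rates. In the one-pattern Hopfield network at zero temperature, the measurement of the sign of the overlap survives the thermodynamic limit as random scattering. This scattering removes the limit cycle and leaves the retrieval states as the only attractors.

We have not obtained a closed formula for $\Pi_g$, and Theorem 2 concerns one-time distributions. We have not treated several patterns, nor other conventions at the threshold (even $N$, or no self-coupling), which modify the lattice generator. We expect a crossover to mean-field behaviour at $\beta$ of order $N$, but have not proved it.

## Appendix A. Lemmata for the dynamics at the threshold

The reflection $n\mapsto-1-n$ preserves $\mathcal K_g$ and exchanges the two sides, so we argue on the side $+$. For any matrix $R$ and $n,n'\ge0$, define

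$$I_{nn'}=R_{nn'}+ig(R_{n+1,n'}-R_{n,n'+1}),\qquad A_{nn'}=\sum_{l\ge1}|n'+l\rangle\langle n+l| .$$

Direct computation gives

$$(\mathcal K_g^*R)_{n+1,n'+1}=I_{nn'}-I_{n+1,n'+1},\qquad I_{nn'}=\operatorname{tr}(R\,\mathcal K_g[A_{nn'}]). \tag{A1}$$

Let $R$ be stationary, and set $j_k=j(1_{\varsigma=+}e^{ik\phi})$. Since $A_{nn'}-PT^{n'-n}P$ is finite,

$$I_{nn'}=j_{n'-n},\qquad\text{where}\quad j_k=\overline{j_{-k}}=ig(R_{0,k-1}-R_{-1,k})\quad(k\ge0). \tag{A2}$$

For $s,u$ in the open unit disc we use the generating functions

$$\mathcal R(s,u)=\sum_{n,n'\ge0}s^nu^{n'}R_{nn'},\qquad F(s)=\sum_{n\ge0}s^nR_{n,0},\qquad G(s)=\sum_{n\ge0}s^nR_{n,-1}.$$

By Eq. (A2), the Poisson integral of the flux on the side $+$ is $h=2g\operatorname{Im}(sF-G)$. Summing $I_{nn'}=j_{n'-n}$ against $s^n\bar s^{n'}$, with $s=qe^{i\phi}$, gives

$$\Big(1+\frac{2g\sin\phi}{q}\Big)\mathcal R(s,\bar s)=\frac{h(s)}{1-q^2}+2g\operatorname{Im}\frac{F(s)}{\bar s}. \tag{A3}$$

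### A.1. Lemma 1

*i)* Let $V=-ig(T-T^\dagger)$ and $\mathsf Y=V+\frac12(P-Q)$. One has

$$\mathcal K_g[V]=-(PVQ+QVP)=-\tfrac12\mathcal K_g[P-Q],$$

so $\mathcal K_g[\mathsf Y]=0$. Consequently

$$\mathcal K_g[\mathsf Y^2]=\sum_{S\in\{TP,\,T^\dagger Q\}}[\mathsf Y,S]^\dagger[\mathsf Y,S]=2g^2\big(|0\rangle\langle0|+|{-1}\rangle\langle-1|\big). \tag{A4}$$

The operators $\mathsf Y$ and $\mathsf Y^2$ differ from $\hat Y$ and $\widehat{Y^2}$ by finite matrices, and $Y^2=U^2-U+\frac14$. This gives the identities. The bound $|j_0|\le g\Lambda$ follows from Eq. (A2) and positivity.

*ii)* For any positive semidefinite $R$, write $R_{nn'}=\langle v_n,v_{n'}\rangle$. Expanding $\|gv_{n+2}+iv_{n+1}-\lambda gv_n\|^2\ge0$, for $1<\lambda\le2$, gives

$$g^2(d_{n+2}-2\lambda d_{n+1}+\lambda^2d_n)\ge-c_n,\qquad c_n=I_{n+1,n+1}+2\lambda\operatorname{Re}(igI_{n+1,n}). \tag{A5}$$

If $d_n$ is polynomially bounded, summation with geometric weights yields

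$$g^2(d_{n+1}-\lambda d_n)\le\sum_{l\ge0}\lambda^{-l-1}c_{n+l}.$$

Suppose that $|I_{nn}|+|gI_{n+1,n}|\le K(1+n)^\gamma$ for all $n\ge0$. Taking $\lambda=1+1/k$ and iterating $k$ times, we obtain

$$g^2d_k\le e\,g^2d_0+CKk^{2+\gamma}. \tag{A6}$$

For stationary $R$, Eq. (A2) allows $\gamma=0$ and $K=C(\Lambda+\sqrt{\Lambda d_1})$. The case $k=1$ gives $d_1\le C\Lambda$, and the first claim follows.

For $R=\int_0^\tau e^{t\mathcal K_g^*}[\rho]\,dt$ one has $|\operatorname{tr}(R\,\mathcal K_g[A])|\le2\|A\|$. Eqs. (A1) and (A4) then bound $K$ and $\Lambda$ independently of $\tau$ and $\rho$, which gives the second claim.

*iii)* Let $a\ge0$ be a trigonometric polynomial. Multiply Eq. (A3) by $(1-q^2)(1+2g\sin\phi/q)\,a(\phi)$ and average over $\phi$. The left side is nonnegative. The term with $F$ involves finitely many entries of $R$, so it vanishes as $q\to1$. The term with $h$ tends to $j(1_{\varsigma=+}Ua)$. ∎

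### A.2. Lemma 2

Sum the equations $(\mathcal K_g^*R)_{nn'}=0$ against $s^nu^{n'}$, over $n,n'\ge0$. With $F^*(u)=\overline{F(\bar u)}$ and $G^*(u)=\overline{G(\bar u)}$, this gives

$$(1-su)\Big[1-ig\Big(\frac1u-\frac1s\Big)\Big]\mathcal R(s,u)=-ig\Big[\frac{F(s)}u-G(s)-\frac{F^*(u)}s+G^*(u)\Big]. \tag{A7}$$

For the off-diagonal quadrant, let $X(s,u)=\sum_{n,l\ge0}s^nu^lR_{n,-1-l}$ and $\tilde F(u)=\sum_{l\ge0}u^lR_{-1,-1-l}$. In the same way,

$$\Big[1+ig\Big(s+\frac1s-u-\frac1u\Big)\Big]X(s,u)=-ig\Big[\frac{G(s)}u-F(s)-\frac{X(0,u)}s+\tilde F(u)\Big]. \tag{A8}$$

For $s$ near the unit circle, $s+1/s-i/g$ stays away from $[-2,2]$. The bracket on the left of Eq. (A8) therefore has a root $u_1(s)$ that is analytic in an annulus around the circle, with modulus bounded by a constant less than one. Substituting it gives, in the inner part of the annulus,

$$G=u_1F+W, \tag{A9}$$

where $W$ is analytic in the whole annulus.

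*i)* The bracket on the left of Eq. (A7) vanishes at $u_2(s)=(1/s-i/g)^{-1}$. For $s=e^{i\phi}$ one has $|u_2|^{-2}=1+U/g^2$, so $|u_2|<1$ near the outgoing arc. Substitution shows that $F/u_2-G$ extends analytically across this arc. By Eq. (A9), so does $(1/u_2-u_1)F$.

The factor $1/u_2-u_1$ does not vanish, because $|1/u_2|>1>|u_1|$. Thus $F$ and $G$ extend analytically, and $h/2\pi$ is a real-analytic density for $j$ on the arc.

*ii)* If $j$ is finite, Eq. (A2) shows that $sF-G$ has bounded Taylor coefficients. By Eq. (A9),

$$F=\frac{(sF-G)+W}{s-u_1}.$$

The Laurent coefficients of $u_1$, $W$ and $1/(s-u_1)$ decay exponentially. Hence $F$ and $G$ have bounded coefficients, which is the first claim.

In particular $|F(s)|\le C/(1-q)$. Eq. (A3) then shows that $h$ is bounded on the curves $\sin\phi=-q/(2g)$. For $g>1/2$ these approach the two zeros of $U$ non-tangentially. Along such a curve, dominated convergence shows that $(1-q)h$ tends to a positive multiple of the atom of $j$ at the endpoint. Both atoms therefore vanish. ∎

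### A.3. Lemma 3

Let $\varepsilon=1-q$ and $R^q=\theta R\theta$, with $\theta=\operatorname{diag}(\theta_n)$. This matrix is of trace class. We show that, in trace norm,

$$\mathcal K_{g/q}^*R^q=q^{-2}\int|\psi_{q,\kappa}\rangle\langle\psi_{q,\kappa}|\,j(d\kappa)+O(\varepsilon^{1/2}). \tag{A10}$$

*Diagonal blocks.* The quantity $I_{nn'}$, computed for $R^q$ with parameter $g/q$, equals $q^{n+n'}j_{n'-n}$. By Eq. (A1), the left side of Eq. (A10) and the integral term agree exactly for $n,n'\ge1$.

In the row $n=0$, subtract $q^{n'}(\mathcal K_g^*R)_{0n'}=0$ from the left side. What remains involves only the rows $0$ and $-1$ of $R$, with coefficients $O(\varepsilon q^{n'})$. By Lemma 2(ii), this row has $\ell^2$ norm $O(\varepsilon^{1/2})$, and so does the corresponding row of the integral. The same applies to the column $n'=0$.

*Off-diagonal blocks.* Let $Z=PR^qQ$, $H_0=g(T+T^\dagger)$ and $\Delta=H_0-\theta H_0\theta^{-1}$. The operator $\Delta$ commutes with $P$ and has norm $O(\varepsilon)$. Stationarity of $R$ gives

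$$P(\mathcal K_g^*R^q)Q=-i(\Delta Z-Z\Delta^\dagger).$$

By definition of $\mathcal K_g^*$, the same block equals

$$-Z-i\big(PH_0P\,Z-Z\,QH_0Q\big)-ig\big(|0\rangle\langle-1|R^qQ-PR^q|0\rangle\langle-1|\big).$$

The last term has trace norm $O(\varepsilon^{-1/2})$, by Lemma 2(ii). The map $Z\mapsto Z+i(PH_0PZ-ZQH_0Q)$ has an inverse of norm at most one on the trace class, this inverse being a resolvent of an isometric group. Therefore

$$\|Z\|_1\le C\varepsilon^{-1/2}+C\varepsilon\|Z\|_1 ,$$

so $\|Z\|_1=O(\varepsilon^{-1/2})$. It follows that

$$P(\mathcal K^*_{g/q}R^q)Q=q^{-1}\big[P(\mathcal K_g^*R^q)Q+\varepsilon Z\big]=O(\varepsilon^{1/2}),$$

which proves Eq. (A10).

Now apply $\int_0^\infty e^{t\mathcal K^*_{g/q}}\,dt$ to Eq. (A10). By Lemma 1(ii), each entry of this map is a functional on the trace class, bounded uniformly in $q$. The left side becomes $-R^q$, and letting $q\to1$ gives the claim. ∎

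### A.4. Lemma 4

Let $\rho_t$ be the evolved packet. For finite $A$,

$$\operatorname{tr}(\mathcal G_q(\kappa)\,\mathcal K_{g/q}[A])=-\langle\psi_{q,\kappa}|A|\psi_{q,\kappa}\rangle\to0,$$

so every limit point is stationary.

Since $\mathcal K_{g/q}[\hat a]$ is finite, Lemma 1(ii) shows that $p_q(a)=\lim_{t\to\infty}\operatorname{tr}(\rho_t\hat a)$ exists. This functional is positive and normalized, so it is a probability measure. Moreover

$$\operatorname{tr}(\mathcal G_q(\kappa)\,\mathcal K_{g/q}[\hat a])=p_q(a)-a(\kappa)+o(1).$$

It remains to locate the support of $p_q$. For a trigonometric polynomial $f$, take $A=f(T)^\dagger\hat nPf(T)\ge0$. Its expectation is finite at all times, because the packet decays exponentially and the generator only connects neighbouring sites. Up to a finite matrix, $\mathcal K_{g/q}[A]=\hat a$, with

$$a_+=|f|^2(1+2g\sin\phi/q),\qquad a_-=0.$$

Hence $0\le\operatorname{tr}(\rho_tA)=t\,p_q(a)+o(t)$, and so $p_q(a)\ge0$ for every $f$. On the side $+$, the measure $p_q$ is thus carried by $\{1+2g\sin\phi/q\ge0\}$. Every weak limit of $p_q$ is then carried by $\{U\ge0\}$. ∎

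## Appendix B. Lemmata for the macroscopic dynamics

### B.1. Lemma 5

Let $\mathcal D_\pm$ be the dissipator with jump operators $\hat\sigma^{(k)}_\pm$, and let $N_\pm=\frac N2(1\mp m_z^N)$. Using $\hat\sigma_\mp^{(k)}f(\hat n)=f(\hat n\pm1)\hat\sigma_\mp^{(k)}$, we obtain exactly

$$\begin{aligned}\mathcal L_N[f\pi_N]={}&f\,i[H,\pi_N]+\sum_\pm P_\pm f(\hat n\pm1)\mathcal D_\pm[\pi_N]P_\pm\\&+i[H,f]\pi_N+\frac12\sum_\pm\Big(P_\pm f(\hat n\pm1)\{N_\pm,\pi_N\}P_\pm-\{P_\pm N_\pm,f\pi_N\}\Big).\end{aligned}$$

Every term changes $\hat n$ by a bounded amount. The maps $\mathcal D_\pm$ obey the Leibniz rule on average operators up to $O(1/N)$, so

$$i[H,\pi_N]+\mathcal D_\pm[\pi_N]=(b^\pm\cdot\nabla\pi)_N+O(1/N).$$

The first line thus gives the macroscopic term, up to $O(1/N)$ and a bounded operator supported in the window $|\hat n|\le L+C$.

The second line vanishes outside this window. Inside it, $N_\pm=N/2+O(1+L)$ and $m_z^N=O((1+L)/N)$. In the sector $J$,

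$$w|n\rangle=\tfrac2N\sqrt{(J+\tfrac12)^2-(n+1)^2}\;|n+1\rangle ,$$

so $w=r_JT+O((1+L)/N)$ in the window. This remains true if the sector ends inside the window, because then $r_J=O((1+L)/N)$. Since $H=\frac{\Omega N}2(w+w^\dagger)$, the second line equals $\frac N2\mathcal K_{\Omega r_J}[A(r_J)]+O(1+L)$ there. ∎

### B.2. Proposition 1

Consider the matrix-valued measure

$$R^N(dt,dr)=\frac N2\sum_J\rho_t^J\,\delta_{r_J}(dr)\,dt\qquad\text{on }[0,\tau]\times[0,1].$$

Integrating Lemma 5 in time gives

$$\Big|\int\operatorname{tr}\big(R^N\mathcal K_{\Omega r}[A(r)]\big)\Big|\le C(1+L).$$

The operators $\mathsf Y^2$, $A_{nn}$ and $gA_{n+1,n}$ are linear combinations of lattice symbols of test operators. Therefore

$$\int g^2\Lambda\le C,\qquad\Big|\int I_{nn}\Big|+\Big|\int gI_{n+1,n}\Big|\le C(1+n).$$

Inequality (A5) is linear in $R$, so we may integrate it before deriving Eq. (A6). This gives $\int g^2d_n\le C(1+n)^3$. Positivity also gives $d_n\le2I_{nn}+4g^2d_{n+1}$. Together with the reflected estimates, we obtain

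$$\int R^N_{nn}\le C(1+|n|)^3. \tag{B1}$$

The time spent in any fixed window is thus $O(1/N)$, and the error in Lemma 5 vanishes after time integration.

By Eq. (B1), all entries of $R^N$ converge weakly along a subsequence. Let $\ell$ be the sum of the limiting diagonal entries, with weights $(1+|n|)^{-5}$, restricted to $0<t<\tau$. Let $R^{t,r}$ be the matrix of densities with respect to $\ell$. It is positive semidefinite and nonzero, and $d_n\le(1+|n|)^5$.

If $f$ has finite support, then $\langle A_N\rangle_t\to0$ in $L^1(dt)$. Lemma 5 then gives

$$\int\varphi(t)\operatorname{tr}\big(R^{t,r}\mathcal K_{\Omega r}[A(r)]\big)\,d\ell=0\qquad\text{for all }\varphi\in C_c^\infty(0,\tau).$$

Taking $A(r)=r^{|n-n'|+2l}|n\rangle\langle n'|$ for all $l\ge0$ shows that $R^{t,r}$ is stationary almost everywhere on $r>0$. At $r=0$, the diagonal equations force $R^{t,r}=0$. For $0<g<1/2$ one has $U>0$ everywhere, so $j\ge0$ and $j(1)=0$, and again $R^{t,r}=0$. Hence $\ell$ is carried by $g\ge1/2$.

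By Lemma 5 and Eq. (B1), the functions $\langle A_N\rangle_t$ have uniformly bounded variation. By Helly's theorem we may assume that $\langle P_\pm\pi_NP_\pm\rangle_t$ and $\langle1_{|\hat n|\le L}\rangle_t$ converge for all $t$, $\pi$ and $L$. The limits are continuous at every time in $(0,\tau)$ not charged by $\ell$.

The average operators commute up to $O(1/N)$, and $\sum_a(m_a^N)^2\le1+2/N$. The limits of $\langle P_\pm\pi_NP_\pm\rangle_t$ are therefore the moments of positive measures $\mu_t^\pm$ on the half-balls. The limit of $\langle1_{|\hat n|\le L}\rangle_t$ vanishes almost everywhere, and hence at all continuity times. At those times $\langle\pi_N\rangle_t\to\mu_t(\pi)$.

Finally, Lemma 5 applied to $P_\pm\pi_NP_\pm$ gives Eq. (4) for test functions that are polynomial in $m$. Eq. (A2) and Lemma 1(ii) give $|j_k|\le C(1+|k|)\Lambda$, so Eq. (4) extends to smooth test functions by approximation in $C^3$. ∎

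### B.3. Lemma 6

We work on the side $+$ and extend $U$ off the plane as $U=b_z^+(m)$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi'(0)>0$ and $\chi=1$ on $[1,\infty)$. Let $\zeta\ge0$ be smooth, with $\zeta(0)=1$ and $\zeta(z)=0$ for $z\ge z_*/2$.

Take $a=\zeta(z)\chi(U/\delta)$, with $\delta\le1/6$. By Eq. (5), $b^+\cdot\nabla U\ge0$ wherever $z\le z_*/2$ and $|U|\le\delta$. Hence $b^+\cdot\nabla a\ge-C$ on the half-ball, uniformly in $\delta$. Writing $\nu=Uj\ge0$ for the side under consideration, Eq. (4) gives

$$\int\nu^{t,r}\Big(\frac{\chi(U/\delta)}U\Big)\,d\ell\le C(1+\tau).$$

By Fatou's lemma, $\int\nu^{t,r}(1/|U|)\,d\ell<\infty$. Thus $\nu/U$ is almost everywhere a finite measure, with integrable total variation, and the distribution $j-\nu/U$ is annihilated by $U$.

For $g>1/2$ the zeros of $U$ are simple, so this distribution consists of point masses. Then $j$ is finite, and the point masses vanish by Lemma 2(ii).

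For $g=1/2$ there is one double zero, located at $x=0$. The distribution is then a combination of a point mass and its derivative. To remove the derivative, test Eq. (4) with $\varphi(t)\,\delta\,\chi(x/\delta)$. Its contribution is independent of $\delta$, whereas all other terms are $O(\delta)$, because $b_x^+=-x/2$. Its coefficient therefore vanishes almost everywhere. The remaining point mass is bounded by $|j_0|+\nu(1/|U|)$, which is integrable. ∎
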